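# On the Pseudoentropy of Computational Santha–Vazirani Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *computational strong Santha–Vazirani (SV) source*, each bit is somewhat hard to guess efficiently, even given all the other bits. Haitner, Mazor, Silbak and Tsfadia [STOC '22] introduced these sources while studying two-party differential privacy, and condensed them to a logarithmic number of bits. We ask how much pseudoentropy such a source has.

We prove that after a random $o(1)$ fraction of its bits is erased, the source has the full entropy rate guaranteed for a true SV source. This rate is optimal. The result follows from a computational form of Han's inequality, valid for every binary source. The analogous statement for ordinary (next-bit) computational SV sources is false if one-way functions exist.

We also prove that the inner product of two independent computational strong SV sources has min-entropy $\frac12\log n-O(1)$. For non-uniform security, this answers a question of Haitner et al.

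## 1 Introduction

Suppose that a uniformly random database $X\in\{-1,1\}^n$ is given to a differentially private mechanism or protocol, which publishes $T$. Given $T$, each entry of $X$ remains uncertain even to someone who knows all the other entries. That is, $X$ is a *strong SV source* [SV86, MMPRTV10]. When privacy holds only against efficient observers, one gets the following notion.

**Definition 1.1** (Computational strong SV source, after [HMST22]). Let $\alpha\in(0,1]$ be a constant. The source $X$ is a *computational $\alpha$-strong SV source given $T$* if for every polynomial-size predictor $\mathsf P$ and every index $i=i(n)$,
$$\alpha\cdot\Pr[\mathsf P(T,X_{-i})=X_i]\le\Pr[\mathsf P(T,X_{-i})=-X_i]+\mathrm{neg}(n).$$

Predictors are circuits, as in the usual definition of computational differential privacy, and they may abstain. Throughout, $\delta:=\alpha/(1+\alpha)$ and $h$ is the binary entropy function.

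A true $\alpha$-strong SV source has entropy at least $h(\delta)n$. This follows from Han's inequality,
$$H(X\mid T)\ge\sum_iH(X_i\mid T,X_{-i}).\tag{1}$$
A computational source may have no entropy at all, since $T$ may determine $X$. One can only hope for *pseudoentropy* [HILL99], meaning that $X$ is indistinguishable from a source of high entropy.

**Question 1.2.** How much pseudoentropy does a computational strong SV source have?

Inequality (1) is proved by the chain rule, which fails for pseudoentropy. A hybrid argument loses a factor $1/\alpha$ per changed bit, so it handles only $O(\log n)$ bits.

### 1.1 Our Results

#### 1.1.1 Pseudoentropy

We answer Question 1.2 up to the erasure of a vanishing fraction of the bits.

**Theorem 1.3** (Main result, informal). Let $X$ be a computational $\alpha$-strong SV source given $T$. After a suitable $o(n)$ number of random bits is erased, the remaining string has pseudoentropy at least $(h(\delta)-o(1))n$, given $T$ and the erased positions.

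Independent bits that equal $1$ with probability $\delta$ show that the rate is optimal. The distinguishing advantage is negligible, and the source need not be efficiently samplable. Theorem 1.3 is a special case of the following.

**Theorem 1.4** (Computational Han inequality, informal). If a uniformly chosen bit of $X$ has pseudoentropy $u$ given $T$, its position and all the other bits, then erasing a suitable $o(n)$ number of random bits leaves pseudoentropy at least $(u-o(1))n$.

**Corollary 1.5.** Let $X$ be uniform, and let $T$ be the output of an $\varepsilon$-computationally differentially private mechanism on $X$, in the indistinguishability sense of [MPRV09]. After $o(n)$ random erasures, $X$ has pseudoentropy at least $\big(h(\frac1{1+e^\varepsilon})-o(1)\big)n$ given $T$.

Randomized response leaves exactly $h(\frac1{1+e^\varepsilon})n$. The corollary applies in particular to the transcript of a two-party protocol that is private against an external observer.

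The assumption that the source is *strong* cannot be dropped.

**Proposition 1.6.** Assume that non-uniformly secure one-way functions exist, and fix $\alpha<1$ and $c>0$. There is a source that satisfies Definition 1.1 with $X_{<i}$ in place of $X_{-i}$, such that a random subset of at least half of its bits has pseudoentropy at most $n^c$.

#### 1.1.2 Condensing Two Sources

Haitner et al. [HMST22] show that the inner product of two independent strong SV sources has min-entropy $\frac12\log n-\log\log n-O(1)$. They leave open whether this holds for computational sources. It does, with no erasures and without the $\log\log n$ term.

**Theorem 1.7.** Let $X$ and $Y$ be independent computational $\alpha$-strong SV sources, with no side information. For all large $n$ and every function $z$,
$$\Pr[\langle X,Y\rangle=z(Y)]\le C_\alpha/\sqrt n,$$
where $C_\alpha$ depends only on $\alpha$.

Uniform sources show that the bound is tight up to the constant.

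### 1.2 Perspective: Chain Rules for Pseudoentropy

Next-block pseudoentropy can far exceed pseudoentropy, and constructions of pseudorandom generators exploit the gap between the two [HRV13, VZ12]. The gap arises because later blocks can expose earlier ones. Conditioning each bit on all the others removes this obstacle, but leaves a second one. Once we modify a few bits, the string is no longer a sample from the source, and the hardness assumption says nothing about it. We show that a few random erasures are enough to keep using the assumption until every surviving bit has been resampled.

### 1.3 Additional Related Work

Strong SV sources were studied information-theoretically in [MMPRTV10, GP19]. Mironov et al. [MPRV09] connected the indistinguishability and simulation definitions of computational privacy through the dense model theorem, one pair of neighboring databases at a time. The follow-up [HMSTY25] to [HMST22] builds oblivious transfer from accurate inner-product protocols. Its predictors, like those of [HMST22], come from specific tests, whereas we must handle every efficient test.

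The closest earlier reductions we know turn a test for labeled samples into a learner [Vad17, KL18, DG24]. They use polynomially more examples than the test reads; in [KL18, DG24], roughly the cube. In our setting this corresponds to a test that sees about $n^{1/3}$ bits. Our test sees $(1-o(1))n$ bits, and we lose nothing in the rate.

We use several known ideas:

- the minimax view of pseudoentropy [BSW03], and its connection to logarithmic loss through exponential tilting [VZ12];
- the hybrid argument behind policy iteration [KL02];
- generalization bounds based on mutual information [XR17, SZ20];
- the telescoping arguments behind pinning lemmas [Mon08, RT12] and simulators that resist larger circuits [TTV09, DT25].

The main new ingredient is a way to reuse one small set of erasures for many layers of resampling (Section 2.2).

### 1.4 Open Questions

We do not know whether Theorem 1.3 holds with no erasures. Our reduction is polynomial for every constant erasure rate, but its exponent grows as the rate decreases. We also leave open a min-entropy version of Theorem 1.3; our pseudoentropy is the Shannon notion.

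### 1.5 Paper Organization

Section 2 outlines the main proof, and Section 3 contains definitions and basic facts. Section 4 proves Theorems 1.3 and 1.4 from a resampling lemma, which is proved in Section 5. Section 6 proves Theorem 1.7. Some short proofs, including that of Proposition 1.6, appear in Appendix A.

## 2 Our Technique

Let $A$ be the set of surviving positions. By duality, it suffices to show that for every efficient real-valued function $V$ there is a string $Z$ on $A$ with
$$\mathrm E[V(Z)]+H(Z\mid T,A)\ \ge\ \mathrm E[V(X_A)]+(u-o(1))|A|.$$

### 2.1 Keeping Few Bits

Start with a *pool* containing all positions, and remove them in random order. Most are erased, and occasionally one is kept. When position $j$ is kept, let $G(b)$ be the expected final value of $V$ if $j$ gets the value $b$ and all later kept positions get their true values. Draw $Z_j$ from the distribution $q(b)\propto e^{G(b)}$. Compared with copying $X_j$, this increases "value plus entropy" by exactly $\ln(1/q(X_j))$, which is the logarithmic loss of $q$ as a forecast of $X_j$.

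We would like this loss to be at least $u$ on average. But $q$ depends on the earlier values of $Z$, and these were computed while $X_j$ was in the pool.

To handle this, note that the next kept position is distributed like the next erased position. If $Z$ carries little information about the order of the erasures, then the *last* erased position resembles the *first* one. The value at the first erased position is never read, so the hardness assumption applies to it. Since $Z$ has $|A|$ bits, this works when erased positions greatly outnumber kept ones.

### 2.2 Keeping Almost All Bits

Suppose we have base forecasts $p_j$ that cannot be noticeably improved using the pool. The information in $Z$ about the erasure order is then bounded by the total cost $\sum_j\mathrm{KL}(q_j\|p_j)$, which may be much smaller than $|A|$. This creates a feedback loop. Deviating from $p$ leaks information, leaked information makes the forecasts overfit, and overfitting forces further deviation. The loop is under control only when erasures outnumber the resampled positions.

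We therefore split the kept positions into $R$ *levels*, each small compared with the erased set. All levels run concurrently along the same sequence of erasures. Level $l$ treats the lower levels as part of its environment, and computes its function $G$ by simulating them.

Each level suffers from the information leaked by the levels below it. We charge each level twice as much per unit of cost as the level above it, which covers the harm it does to all higher levels. The error in the base forecasts is multiplied by $2^R$, but the number of erasures does not grow with $R$.

To obtain such accurate base forecasts, we split the string into many random *windows*, and forecast each window from the bits outside it. A telescoping argument shows that, for most windows, the bits inside are of little further help.

## 3 Preliminaries

### 3.1 Notation

Entropies and divergences are in nats. For $A\subseteq[n]$, we view $x_A$ as a partial string in $\{-1,1,\bot\}^n$, so it determines $A$. Side information has length $\mathrm{poly}(n)$.

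*Efficient* means computable by randomized polynomial-size circuits. We describe algorithms using exact sampling and real arithmetic. Polynomial precision implements them with exponentially small error, which we suppress.

### 3.2 Pseudoentropy and Forecasting

**Definition 3.1.** $X_A$ has *pseudoentropy at least $k$ given $(T,A)$* if there is a string $Z$ on $A$, jointly distributed with $(T,A)$, such that $H(Z\mid T,A)\ge k$ and $(T,Z)$ is computationally indistinguishable from $(T,X_A)$.

A *forecaster* for the bit $x_j$ outputs a distribution $q$ on $\{-1,1\}$. Its *loss* is $\mathrm E\ln(1/q(x_j))$. A distribution is *$\rho$-bounded* if both of its probabilities are at least $\rho$, and a forecaster is $\rho$-bounded if all its outputs are.

**Definition 3.2.** $X$ is *$u$-hard given $T$* if, for every constant $\rho>0$, every efficient $\rho$-bounded forecaster that is given $(T,j,X_{-j})$ for a uniform $j$ has loss at least $u-o(1)$.

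### 3.3 Basic Information Bounds

Let $\Delta(\mu,\nu):=\sum_\xi\big(\sqrt{\mu(\xi)}-\sqrt{\nu(\xi)}\big)^2$. Recall that $\sqrt\Delta$ is a metric and that $\Delta(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)$. We also use the subset form of Han's inequality: a uniform $a$-subset of $a'$ random variables has, on average, at least an $a/a'$ fraction of their joint entropy.

The next two facts are proved in Appendix A. The first is the simplest case of entropic independence [AJKPV22].

**Fact 3.3.** Let $S$ be a random $N$-subset of a finite set $E$, and let $j$ be a uniform element of $S$. The divergence of $j$ from a uniform element of $E$ is at most $1/N$ times the divergence of $S$ from a uniform $N$-subset.

**Fact 3.4.** If $\Lambda\ge0$ and $\phi\le\Lambda$ is a real function, then
$$\mathrm E_\mu[\phi]\le2\,\mathrm E_\nu\Big[\ln\frac{1+e^\phi}2\Big]+(4+2\Lambda)\,\Delta(\mu,\nu).$$

## 4 Pseudoentropy from Unpredictability

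**Theorem 4.1** (Main theorem). Let $X$ be $u$-hard given $T$. There is a function $\eta(n)=o(1)$ such that the following holds for every $a=a(n)\le(1-\eta)n$. If $A$ is an independent uniform $a$-subset of $[n]$, then $X_A$ has pseudoentropy at least $(u-\eta)a$ given $(T,A)$.

We first deduce the statements in the introduction.

*Proof of Theorems 1.3 and 1.4 and Corollary 1.5.* Suppose $X_j$ is indistinguishable, given $(T,j,X_{-j})$, from a bit of conditional entropy at least $u$. Every forecaster has loss at least $u$ on that bit. For a bounded efficient forecaster, the loss on $X_j$ differs from this negligibly. So $X$ is $u$-hard, which gives Theorem 1.4.

For Theorem 1.3, let $q$ be a $\rho$-bounded forecast with likelier value $b$, and put $\kappa:=\ln(q(b)/q(-b))\in[0,\ln\frac1\rho]$. Then
$$\ln\frac1{q(X_j)}=(1-\delta)\ln\frac1{q(b)}+\delta\ln\frac1{q(-b)}-\kappa\,(\delta-1_{X_j\ne b})\ \ge\ h(\delta)-\kappa\,(\delta-1_{X_j\ne b}).$$
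Apply Definition 1.1 to the predictor that outputs $b$ with probability $\kappa/\ln\frac1\rho$ and otherwise abstains. This gives $\mathrm E[\kappa(\delta-1_{X_j\ne b})]\le\mathrm{neg}(n)$, so $X$ is $h(\delta)$-hard.

For Corollary 1.5, flipping $X_i$ in the input of the mechanism preserves the uniform distribution, and exchanges correct and incorrect guesses. Hence computational privacy gives Definition 1.1 with $\alpha=e^{-\varepsilon}$. ∎

An *energy* is an efficient randomized function $V(t,y)$ of the side information and a partial string, whose absolute value is at most $\mathrm{poly}(n)$. Theorem 4.1 follows from its dual form.

**Lemma 4.2.** Let $X$ be $u$-hard given $T$, and fix $\eta\in(0,1)$. For large $n$ there is a size $a\ge(1-\eta)n$, depending only on $n$ and $\eta$, with the following property. Let $A$ be a uniform $a$-subset. For every energy $V$ and all large $n$, there is a string $Z$ on $A$ such that
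$$\mathrm E[V(T,Z)]+H(Z\mid T,A)\ge\mathrm E[V(T,X_A)]+(u-3\eta)a.$$

### 4.1 Proving Theorem 4.1

Fix an integer $c\ge2$, apply Lemma 4.2 with $\eta=1/c$, and put $k:=(u-3/c)a$. We claim that for all large $n$, some $Z$ with $H(Z\mid T,A)\ge k$ cannot be distinguished from $X_A$ with advantage $n^{-c}$ by circuits of size $n^c$.

Suppose this fails for infinitely many $n$. For these $n$ we have $k>0$. The conditional distributions of entropy at least $k$ form a compact convex set. By the minimax theorem, one mixture of circuits distinguishes $X_A$ from all of them. Averaging polynomially many samples from the mixture approximates it on every input. This gives an efficient $D$ with values in $[0,1]$ such that
$$\mathrm E[D(T,X_A)]\ge g+n^{-c}/2,\qquad g:=\max_{H(Z\mid T,A)\ge k}\mathrm E[D(T,Z)].$$

Since $u\le\ln2+o(1)$, the uniform string has entropy strictly above $k$. Thus there is a Lagrange multiplier $\theta\ge0$ such that every $Z$ satisfies
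$$\mathrm E[D(T,Z)]+\theta\,(H(Z\mid T,A)-k)\le g.$$
Let $\theta':=\theta+n^{-c-2}$. Lemma 4.2, applied to the energy $D/\theta'$, gives a $Z$ with
$$\mathrm E[D(T,X_A)]\le\mathrm E[D(T,Z)]+\theta'(H(Z\mid T,A)-k)\le g+n^{-c-1}.$$
This is a contradiction, and the claim follows.

Now let $c=c(n)$ tend to infinity slowly enough that the claim holds at length $n$, and set $\eta(n):=3/c(n)$. For smaller sizes, restrict $Z$ to a uniform subset of $A$. This preserves indistinguishability, and by Han's inequality it does not decrease the entropy rate. ∎

### 4.2 Proving Lemma 4.2

We use the following lemma, proved in Section 5. It resamples one window, provided that a few explicit forecasters cannot improve on the base forecasts.

**Lemma 4.3** (Resampling a window). Fix $\rho\in(0,1/16]$ and $R\in\mathbb N$, and let $L:=\lceil16(4+2\ln\frac1\rho)\rceil$. There are oracle algorithms $\mathsf{Sim},\mathsf F_0,\dots,\mathsf F_R$ with the following properties.

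Let $|W|=(R+2L)m$. Let $(x,p,V)$ be jointly distributed, where $x\in\{-1,1\}^W$, $p=(p_j)_{j\in W}$ consists of $\rho$-bounded distributions, and $V$ is a randomized function from partial strings on $W$ to $[-M,M]$. All the algorithms run in time $\mathrm{poly}(m,M)$.

1. $\mathsf{Sim}^V(x,p)$ chooses a uniform $Rm$-subset $A\subseteq W$, independently of its input. It draws the entries of a string $z$ on $A$ one at a time, each from a distribution that it has computed. It outputs $z$ and the sum $\mathrm{ent}$ of the entropies of these distributions.
2. Each $\mathsf F_l^V(j,x_{-j},p)$ is a $\rho$-bounded forecaster.
3. Let $\ell$ be the loss of $p_j$ for a uniform $j\in W$. If $\epsilon\ge0$ and every $\mathsf F_l$ has loss at least $\ell-\epsilon$ for a uniform $j$, then
$$\mathrm E[V(z)+\mathrm{ent}]\ge\mathrm E[V(x_A)]+Rm(\ell-9\sqrt\rho)-2^{R+3}\epsilon m-R.$$

*Proof of Lemma 4.2.* Let $\rho:=(\eta/9)^2$, take $L$ from Lemma 4.3, and set
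$$R:=\lceil4L/\eta\rceil,\quad B:=\lceil2^{R+4}/\eta\rceil,\quad m:=\Big\lfloor\frac n{B(R+2L)}\Big\rfloor,\quad w:=(R+2L)m,\quad a:=BRm.$$
Then $a\ge(1-\eta)n$ for large $n$.

Choose uniformly random disjoint windows $W_1,\dots,W_B$ of size $w$. Let $Y_0$ be the restriction of $X$ to their union. Obtain $Y_i$ from $Y_{i-1}$ by erasing $2Lm$ random positions of $W_i$. Thus $Y_B$ is distributed as $X_A$. The number of positions of $Y_{i-1}$ that are visible outside $W_i$ is
$$b_i:=(B-1)w-2Lm(i-1).$$

**Base forecasts and energies.** We define polynomial size bounds $S_i$, base forecasters $p^{(i)}$ and energies $V_i$ by downward induction. The energies also receive the windows as side information. Let $V_B:=V$, and let $S_B$ be large enough for the uniform forecast. For $i=B,\dots,1$, do the following.

- Consider the $\rho$-bounded forecasters of size $S_i$ that see $T$, a uniform $j$, and $b_i$ uniformly chosen other bits of $X$. Let $p^{(i)}$ be one of least loss, and let $u_i$ be its loss.
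- Define $V_{i-1}(t,y)$ as follows. Compute base forecasts on $W_i$ by applying $p^{(i)}$ to the part of $y$ outside $W_i$. Run $\mathsf{Sim}$ on $y_{W_i}$, with oracle $V_i$ and with the outside part held fixed. Let $y'$ be the resulting partial string, and output $V_i(t,y')+\mathrm{ent}$.
- Choose a polynomial $S_{i-1}\ge S_i$ large enough to run $p^{(i)}$ or any forecaster $\mathsf F_l$ of window $i$, including the sampling of windows and erasures.

There are constantly many steps, so all these objects are efficient. A forecaster can ignore some of its input, so
$$u-o(1)\le u_1\le\dots\le u_B\le\ln2.$$
Put $u_i:=0$ for $i\le0$.

**The base forecasts are hard to improve.** Apply Lemma 4.3 to window $i$ of $Y_{i-1}$, so that $\ell=u_i$. Each $\mathsf F_l$ uses at most $b_i+w-1$ bits of $X$. For $i>R+1$, this is at most $b_{i-R-1}$. Given $j$ and $b_{i-R-1}$ uniformly chosen other positions, one can sample the windows and erasures with the correct distribution so that all the required bits are available.

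Hence every $\mathsf F_l$ has loss at least $u_{i-R-1}$. This is trivially true also for $i\le R+1$. We may therefore take $\epsilon_i:=u_i-u_{i-R-1}$, and Lemma 4.3 gives
$$\mathrm E[V_{i-1}(T,Y_{i-1})]\ge\mathrm E[V_i(T,Y_i)]+Rm(u_i-\eta)-2^{R+3}\epsilon_im-R.$$
The sum of the $\epsilon_i$ telescopes to at most $R+1$, and $2^{R+3}(R+1)m\le\eta a$. Summing over $i$, for large $n$,
$$\mathrm E[V_0(T,Y_0)]\ge\mathrm E[V(T,X_A)]+(u-3\eta)a.\tag{2}$$

**The resampled string.** By definition, $V_0$ runs $\mathsf{Sim}$ on the windows in order. This produces a string $Z$ on a uniform $a$-subset $A$ that is independent of $(X,T)$. The output of $V_0$ is $V(T,Z)$ plus the sum of the $B$ values $\mathrm{ent}$.

Let $\Omega$ consist of $X$, $T$ and all coins except those that draw the entries of $Z$. By the chain rule, the expected sum of the values $\mathrm{ent}$ equals $H(Z\mid\Omega)$, which is at most $H(Z\mid T,A)$. The lemma now follows from (2). ∎

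## 5 Resampling a Window with Few Erasures

This section proves Lemma 4.3.

### 5.1 The Resampling Processes

Call $j$ *frozen* if $p_j$ gives some value probability less than $2\rho$. Frozen positions always keep their true values. For a string $z$ on $A$, define
$$\widetilde V(z):=V(z)+\sum_{j\in A\text{ not frozen}}\ln\frac1{p_j(z_j)}.$$
Let $N:=Lm$, $e_c:=N+(c-1)L$ and $\lambda_l:=2^{R-l+1}$. We define processes $\Pi_0,\dots,\Pi_R$ and rules for levels $1,\dots,R$ by simultaneous induction.

**Algorithm 5.1** (The process $\Pi_l$).

1. Arrange $W$ uniformly at random in the slots $d_1,\dots,d_{2N}$ and $(a_{c,i})_{c\in[m],i\in[R]}$. Write $E_s:=\{d_1,\dots,d_s\}$ and $A:=\{a_{c,i}\}$.
2. For each round $c=1,\dots,m$:
   - Choose $s_c$ uniformly from $\{e_c,\dots,e_{c+1}-1\}$, and extend the erased set to $E_{s_c}$.
   - For $i=R,R-1,\dots,1$, assign a value to $a_{c,i}$. If $i>l$, copy it from $x$. Otherwise, use the rule of level $i$.
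3. Erase all remaining positions, and output the assigned string $z$.

The *state* after an assignment is a pair $(\sigma,P)$. Here $\sigma$ is the partial assignment so far, and the *pool* $P$ is the set of positions neither assigned nor erased. The sizes of $\sigma$ and $P$ determine the place in the schedule, and the remaining slots hold a uniform arrangement of $P$. So any of the processes can be continued from any such state, and doing so reads $x$ only on $P$.

Each use of a rule incurs a nonnegative cost. Let $K_i$ be the total cost incurred at level $i$, and let $K_{\le l}:=K_1+\dots+K_l$. Define the payoffs
$$\Psi_0:=\widetilde V(z),\qquad\Psi_l:=\Psi_{l-1}-\lambda_lK_l+\tfrac14\lambda_lK_{\le l}.\tag{3}$$

**Algorithm 5.2** (The rule of level $l$). The input is $(\sigma,P,j)$, where $j$ has already been removed from the pool.

If $j$ is frozen, set $q:=p_j$ and assign $x_j$ at no cost. Otherwise:

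1. For $b\in\{-1,1\}$, let $G(b)$ be the expectation of $\Psi_{l-1}$ when $\Pi_{l-1}$ is continued from $(\sigma\cup\{j\mapsto b\},P)$, counting only future costs. By sampling, compute an estimate $\widehat G(b)$ with expected absolute error at most $1/(2m)$.
2. Let $q(b)\propto p_j(b)\exp(\widehat G(b)/\lambda_l)$.
3. Assign a value drawn from $q$, at cost $\mathrm{KL}(q\|p_j)$.

In both cases, computing $q$ does not read $x_j$. Payoffs have magnitude $M+O(m)$, and the recursion has constant depth. Hence everything runs in time $\mathrm{poly}(m,M)$. We let $\mathsf{Sim}:=\Pi_R$, which satisfies Item 1 of the lemma.

### 5.2 Proving Lemma 4.3

Write $\mathrm E_l$ for expectation over $(x,p,V)$ and a run of $\Pi_l$. Let
$$\Gamma_l:=\sum_{c=1}^m\mathrm E_l\Big[\ln\frac{q(x_j)}{p_j(x_j)}\Big],$$
where $j=a_{c,l}$ and $q$ is the distribution computed for it. We use three claims.

**Claim 5.3.** For $l\in[R]$, $\ \mathrm E_l[\Psi_{l-1}-\lambda_lK_l]\ge\mathrm E_{l-1}[\Psi_{l-1}]-\lambda_l\Gamma_l-1$.

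**Claim 5.4.** For $l\in[R]$, there is a polynomial-time $\rho$-bounded forecaster $\mathsf F_l$ such that, if its loss is at least $\ell-\epsilon$, then $\Gamma_l\le2\epsilon m+\frac14\mathrm E_l[K_{\le l}]$.

**Claim 5.5.** There is a polynomial-time $\rho$-bounded forecaster $\mathsf F_0$ such that, if its loss is at least $\ell-\epsilon$, then frozen positions contribute at most $4\epsilon+9\sqrt\rho$ to $\ell$.

*Proof of Lemma 4.3.* Claims 5.3 and 5.4, together with (3), give
$$\mathrm E_l[\Psi_l]\ge\mathrm E_{l-1}[\Psi_{l-1}]-2\lambda_l\epsilon m-1.$$
Since $\sum_l\lambda_l\le2^{R+1}$,
$$\mathrm E_R[\Psi_R]\ge\mathrm E[\widetilde V(x_A)]-2^{R+2}\epsilon m-R.$$

The coefficient of $K_i$ in $\Psi_R$ is $-\lambda_i+\frac14\sum_{l\ge i}\lambda_l\le-\lambda_i/2\le-1$. At each position that is not frozen,
$$\mathrm E_{b\sim q}\ln(1/p_j(b))-\mathrm{KL}(q\|p_j)=H(q).$$
It follows that
$$\mathrm E_R[\Psi_R]\le\mathrm E_R[\widetilde V(z)-K_{\le R}]=\mathrm E_R[V(z)+\mathrm{ent}].$$

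Finally, Claim 5.5 gives $\mathrm E[\widetilde V(x_A)]\ge\mathrm E[V(x_A)]+Rm(\ell-4\epsilon-9\sqrt\rho)$. Item 3 follows because $4R\le2^{R+2}$. ∎

### 5.3 Proving Claims 5.3–5.5

**Proving Claim 5.3.** Let hybrid $c$ be the variant of $\Pi_l$ in which level $l$ uses its rule in rounds $1,\dots,c$ and copies from $x$ afterwards. Hybrid $0$ is $\Pi_{l-1}$, and hybrid $m$ is $\Pi_l$.

Hybrids $c-1$ and $c$ both follow $\Pi_l$ until position $j=a_{c,l}$, and both follow $\Pi_{l-1}$ after it. If $j$ is frozen, they coincide. Otherwise, their conditional expectations of $\Psi_{l-1}$ differ by $\mathrm E_{b\sim q}G(b)-G(x_j)$.

Replacing $G$ by $\widehat G$ changes this by at most $1/m$ in expectation. Up to an additive constant, $\widehat G(b)=\lambda_l\ln(q(b)/p_j(b))$. Therefore
$$\mathrm E_{b\sim q}\widehat G(b)-\widehat G(x_j)=\lambda_l\Big(\mathrm{KL}(q\|p_j)-\ln\frac{q(x_j)}{p_j(x_j)}\Big).$$
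Summing over $c$ proves the claim. ∎

**Proving Claim 5.4.** Consider a run of $\Pi_l$. Let $\mathcal C$ consist of $(x,p,V)$ and the array $(a_{c,i})$. Given $\mathcal C$, the sequence $d=(d_1,\dots,d_{2N})$ is a uniform ordering of $W\setminus A$. All mutual informations below are conditioned on $\mathcal C$. Let $Z_c$ be the values assigned in round $c$, let $Z=(Z_1,\dots,Z_m)$, and put $\kappa:=\mathrm E_l[K_{\le l}]$.

*Information about the erasure order.* Consider the product distribution that uses $p_j$ wherever the process draws a value, and the point mass at $x_j$ wherever it copies. This distribution depends only on $\mathcal C$. Fix $d$, the times $s_c$ and the estimation coins. By the chain rule, the conditional law of $Z$ has expected divergence $\kappa$ from the product distribution. Hence
$$I(Z;d)\le\kappa.\tag{4}$$

*Three experiments.* Choose $c\in[m]$ and $s\in\{e_c,\dots,e_{c+1}-1\}$ uniformly. Form the tuple $(\mathcal C,c,s,Z_{<c},E_{s+1},j)$ in one of three ways:

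- in $\mu_{\rm last}$, take $j=d_{s+1}$;
- in $\mu_{\rm unif}$, take a fresh uniform element $j$ of $E_{s+1}$;
- in $\mu_{\rm first}$, take $j=d_1$.

We show that the first and third experiments are both close to the second.

The values $Z_{<c}$ depend on $d$ only through its first $e_c$ entries. So for $s\ge e_c$, they are independent of $E_{s+1}$ given $E_s$ and $\mathcal C$. Thus
$$I(Z_{<c};d_{s+1}\mid E_{s+1})=I(Z_{<c};E_s)-I(Z_{<c};E_{s+1}).$$
Sum over $s$ and $c$, and use the fact that $Z_{<1}$ is empty:
$$\begin{aligned}
N\cdot\mathrm{KL}(\mu_{\rm last}\|\mu_{\rm unif})&=\sum_c\big(I(Z_{<c};E_{e_c})-I(Z_{<c};E_{e_{c+1}})\big)\\
&\le\sum_c\big(I(Z_{\le c};E_{e_{c+1}})-I(Z_{<c};E_{e_{c+1}})\big)\\
&\le\sum_cI(Z_c;d\mid Z_{<c})=I(Z;d)\le\kappa.
\end{aligned}$$

Next, the run depends on $d_1,\dots,d_N$ only through the set $E_N$. Thus $d_1$ is uniform in $E_N$ given $(\mathcal C,Z_{<c},E_{s+1},E_N)$. Given only $\mathcal C$ and $E_{s+1}$, the set $E_N$ is a uniform $N$-subset of $E_{s+1}$. Fact 3.3 and (4) give
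$$\mathrm{KL}(\mu_{\rm first}\|\mu_{\rm unif})\le\frac1N\,\mathrm E_{c,s}\,I(Z_{<c};E_N\mid E_{s+1})\le\frac\kappa N.$$
By the triangle inequality for $\sqrt\Delta$,
$$\Delta(\mu_{\rm last},\mu_{\rm first})\le4\kappa/N.\tag{5}$$

*Transferring the loss.* In each experiment, let $\sigma$ consist of $Z_{<c}$ and the true values at $a_{c,i}$ for $i>l$. Let $P:=W\setminus(\mathrm{dom}(\sigma)\cup E_{s+1})$. Compute $q$ from $(\sigma,P,j)$ as in the rule of level $l$, with fresh coins, and put
$$\phi:=\ln\frac{q(x_j)}{p_j(x_j)}\le\ln\frac1\rho.$$
Adding these coins does not affect (5).

Levels are handled in decreasing order, so $\sigma$ is exactly the assignment just before slot $(c,l)$. The time $s_c$ is independent of $(\mathcal C,d,Z_{<c})$. Moreover, given the input and the history before that slot, both $a_{c,l}$ and $d_{s_c+1}$ are uniform in the current pool. Consequently,
$$\Gamma_l=m\cdot\mathrm E_{\rm last}[\phi].$$

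Let $\mathsf F_l(j,x_{-j},p)$ run the experiment $\mu_{\rm first}$ with $d_1=j$, and output $(p_j+q)/2$. Position $d_1$ is erased before any value is read, so this does not require $x_j$. The output is $\rho$-bounded: either $j$ is frozen and $q=p_j$, or $p_j$ is $2\rho$-bounded. The assumption on the loss of $\mathsf F_l$ says that
$$\mathrm E_{\rm first}\ln\frac{1+e^\phi}2\le\epsilon.$$
By Fact 3.4, inequality (5) and the choice of $L$,
$$\Gamma_l\le2\epsilon m+m\Big(4+2\ln\frac1\rho\Big)\frac{4\kappa}{Lm}\le2\epsilon m+\frac\kappa4.\qquad∎$$

**Proving Claim 5.5.** Let $\mathsf F_0$ agree with $p_j$ if $j$ is not frozen. If $j$ is frozen, let it give probability $\sqrt\rho$ to the value that $p_j$ considers unlikely. Let $\pi$ be the probability that $j$ is frozen and $x_j$ is this unlikely value. Comparing the two losses, and using $\rho\le1/16$,
$$\epsilon\ge\pi\ln\frac{\sqrt\rho}{2\rho}-\ln\frac1{1-\sqrt\rho}\ge\frac\pi4\ln\frac1\rho-2\sqrt\rho.$$
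Frozen positions therefore contribute at most $\pi\ln\frac1\rho+\ln\frac1{1-2\rho}\le4\epsilon+9\sqrt\rho$. ∎

## 6 Condensing Two Computational Sources

This section proves Theorem 1.7. As in the seeded case treated in [HMST22], we turn concentration of the inner product into a predictor for one bit. Here $Y$ replaces the uniform seed, and its coordinates may be strongly correlated. The next lemma controls these correlations by reweighting.

Fix a constant $0<\beta\le\delta/16$ with $\beta\ln(e/\beta)\le\delta/128$. Write $\cdot$ for the coordinate-wise product, and $t_+:=\max(t,0)$.

**Lemma 6.1.** For large $n$, there is a function $\omega:\{-1,1\}^n\to[0,1]^n$ such that
$$\mathrm E\Big[\Big(\beta n-\sum_i\omega_i(Y)\Big)_+\Big]\le1,\tag{6}$$
and $r:=\omega(Y)\cdot Y$ satisfies $\mathrm E\langle v,r\rangle^2\le2/\beta$ for every unit vector $v$.

*Proof of Theorem 1.7.* We may assume that $z(y)\in[-n,n]$ and $z(y)\equiv n\pmod2$. With the convention $\mathrm{sgn}(0)=0$, define
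$$f_i(x_{-i}):=\mathrm E_Y\big[r_i\,\mathrm{sgn}(z(Y)-\langle x_{-i},Y_{-i}\rangle)\big].$$
The difference $D:=z(Y)-\langle x,Y\rangle$ is even, so $\mathrm{sgn}(D+x_iY_i)=\mathrm{sgn}(D)+x_iY_i1_{D=0}$. Hence
$$f_i=a_i(x)+x_ib_i(x),\qquad a(x):=\mathrm E_Y[r\,\mathrm{sgn}(D)],\qquad b_i(x):=\mathrm E_Y[\omega_i(Y)1_{D=0}]\ge0.$$
By Lemma 6.1 and Cauchy–Schwarz, $\|a(x)\|_2^2\le2/\beta$, and so $\|a(x)\|_1\le\sqrt{2n/\beta}$.

By Hoeffding's inequality, a circuit containing polynomially many samples of $(Y,\omega(Y),z(Y))$ approximates every $f_i$ within $1/n$ on every input. Consider the predictor that outputs the sign of this approximation with probability equal to its absolute value, and otherwise abstains. The positive part of $x_if_i$ is at least $b_i-|a_i|$, and its negative part is at most $|a_i|$. Definition 1.1 for $X$ therefore gives
$$\alpha\,\mathrm E[b_i(X)]\le2\,\mathrm E|a_i(X)|+3/n.$$
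By independence and (6), $\sum_i\mathrm E[b_i(X)]\ge\beta n\Pr[\langle X,Y\rangle=z(Y)]-1$. Summing over $i$,
$$\Pr[\langle X,Y\rangle=z(Y)]\le\frac{2\sqrt{2n/\beta}+4}{\alpha\beta n}.\qquad∎$$

### 6.1 Proving Lemma 6.1

Let $k:=\lceil\beta n\rceil$. We use the following claim.

**Claim 6.2.** For large $n$, every subspace $U$ spanned by $k$ vectors with $O(\log n)$-bit entries satisfies
$$\Pr\Big[\min_{v\in U}\sum_i(1-Y_iv_i)_+<\beta n\Big]\le\frac1n.$$

*Proof of Lemma 6.1.* The functions $\omega$ satisfying (6) form a compact convex set. For a positive semidefinite matrix $Q$ of trace one, $\mathrm E[r^{\top}Qr]$ is convex in $\omega$ and linear in $Q$. By the minimax theorem, it suffices to find, for each $Q$, one such $\omega$ with $\mathrm E[r^{\top}Qr]\le2/\beta$.

Round the top $k$ unit eigenvectors of $Q$ to within $n^{-2}$, and let $U$ be their span. The other eigenvalues are at most $1/k$. So every $r\in[-1,1]^n$ orthogonal to $U$ has $r^{\top}Qr\le n/k+1\le2/\beta$.

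Let $\omega(y)\in[0,1]^n$ maximize $\sum_i\omega_i$ subject to $\omega\cdot y\perp U$. By linear programming duality, the maximum equals $\min_{v\in U}\sum_i(1-y_iv_i)_+$. Claim 6.2 now gives (6). ∎

**Proving Claim 6.2.** Choose a uniform set $S$ of $\lfloor n/2\rfloor$ positions. By linear programming, find $v\in U$ minimizing $\sum_{i\notin S}(1-Y_iv_i)_+$. Predict $\widehat Y_i=1$ if $v_i\ge0$, and $\widehat Y_i=-1$ otherwise. This does not read $Y_S$.

Fix a value of $Y$ in the event of the claim. The prediction makes fewer than $\beta n$ errors outside $S$. By Sauer's lemma, $U$ induces at most $(en/k)^k\le e^{\delta n/128+o(n)}$ sign patterns. By the Chernoff bound, a fixed pattern with at least $\delta n/4$ errors has fewer than $\beta n$ of them outside $S$ with probability at most $e^{-\delta n/64}$. So, except with exponentially small probability, the prediction makes fewer than $\delta n/4$ errors in total. In that case,
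$$\Sigma:=\sum_{j\in S}\psi_j\ge\zeta|S|,\qquad\text{where }\psi_j:=\delta-1_{\widehat Y_j\ne Y_j}\text{ and }\zeta:=\delta/3.$$

It remains to show that $\Sigma\ge\zeta|S|$ has negligible probability, for each $S$. Consider the predictor that outputs $\widehat Y_j$ if $\Sigma-\psi_j\ge\theta$, and otherwise abstains. It does not use $Y_j$. Definition 1.1 gives
$$\mathrm E[\psi_j1_{\Sigma-\psi_j\ge\theta}]\le\nu$$
for a negligible $\nu$. By non-uniformity, one $\nu$ serves for all $U$, $S$, $j$ and $\theta$.

The sum $\sum_{j\in S}\psi_j1_{\Sigma-\psi_j\ge\theta}$ equals $\Sigma$ if $\Sigma\ge\theta+1$, vanishes if $\Sigma<\theta-1$, and is always at least $-|S|$. Writing $\tau(\theta):=\Pr[\Sigma\ge\theta]$, we get
$$\theta\,\tau(\theta+1)-|S|\big(\tau(\theta-1)-\tau(\theta+1)\big)\le|S|\nu.$$
For $\theta\ge\zeta|S|/2$, this yields $\tau(\theta+1)\le(\tau(\theta-1)+\nu)/(1+\zeta/2)$. Iterating,
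$$\tau(\zeta|S|)\le(1+\zeta/2)^{-\lfloor\zeta|S|/4\rfloor}+2\nu/\zeta,$$
which is negligible. ∎

## References

- [AJKPV22] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC 2022.
- [BSW03] B. Barak, R. Shaltiel, A. Wigderson. Computational analogues of entropy. RANDOM 2003.
- [DG24] C. Daskalakis, N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? COLT 2024.
- [DT25] C. Dwork, P. Tankala. Supersimulators. Preprint, 2025.
- [GP19] D. Gavinsky, P. Pudlák. Santha–Vazirani sources, deterministic condensers and very strong extractors. arXiv:1907.04640.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
- [HMST22] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022. arXiv:2108.07664.
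- [HMSTY25] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629.
- [HRV13] I. Haitner, O. Reingold, S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. SIAM J. Comput., 2013.
- [KL02] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.
- [KL18] P. Kothari, R. Livni. Improper learning by refuting. ITCS 2018.
- [MMPRTV10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications, 2008.
- [MPRV09] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
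- [SV86] M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. JCSS, 1986.
- [SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [Vad17] S. Vadhan. On learning vs. refutation. COLT 2017.
- [VZ12] S. Vadhan, C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC 2012.
- [XR17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.

## A Missing Proofs

**Proving Fact 3.3.** Let $f$ be the density of $j$ with respect to the uniform distribution on $E$, and let $S'$ be a uniform $N$-subset. Maclaurin's inequality gives $\mathrm E\prod_{i\in S'}f(i)\le1$. By the variational formula for divergence,
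$$\mathrm{KL}(S\|S')\ge\mathrm E\sum_{i\in S}\ln f(i)-\ln\mathrm E\prod_{i\in S'}f(i)\ge N\cdot\mathrm E\ln f(j).\qquad∎$$

**Proving Fact 3.4.** For $y\ge0$ we have $\ln\cosh y\ge y^2/(2+y)$. Indeed, both sides vanish at zero, and comparing derivatives reduces to $(2+y)^2\le2+2e^{2y}$.

Let $C:=4+2\Lambda$, so that $C-\phi\ge4+|\phi|$. For real $a$ and $b$, maximizing over $a$ gives
$$a^2\phi-C(a-b)^2\le b^2\Big(\phi+\frac{\phi^2}{C-\phi}\Big)\le b^2\Big(\phi+2\ln\cosh\frac\phi2\Big)=2b^2\ln\frac{1+e^\phi}2.$$
Take $a=\sqrt{\mu(\xi)}$ and $b=\sqrt{\nu(\xi)}$, and sum over $\xi$. ∎

**Proving Proposition 1.6.** We may assume $c<1$. Let $s$ be a uniform seed of length $k=\lceil n^{c/3}\rceil$. The first $n-k^2$ bits of the source are the output of a pseudorandom generator on $s$ [HILL99]. They are followed by $k$ copies of each bit of $s$, each copy flipped independently with probability $\delta<1/2$. Bits of the first part are unpredictable from their predecessors by pseudorandomness. Bits of the second part satisfy the required inequality because of the noise.

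Given a random subset of at least half of the positions, majority votes in the second part recover $s$, except with negligible probability. An efficient test can then check the visible bits of the first part against the generator. For each subset, the test accepts at most $2^{k^2}$ strings. Any indistinguishable source passes the test with probability $1-\mathrm{neg}(n)$, and so has entropy at most $k^2+1\le n^c$ for large $n$. ∎
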